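# Switched Max-Plus Linear-Dual Inequalities: Structure and Undecidability of Two-Product Level Scheduling with Rational Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switched max-plus linear-dual inequalities (SLDIs) describe plants that alternate between products under time-window constraints. Existing methods compute their cycle times for one schedule at a time. We determine how cycle times depend on the product mix when two products are interleaved as evenly as possible (level scheduling) and all time bounds are rational. Every irrational mix lies in an interval in which either no irrational mix is feasible or all mixes are. In the second case, the extreme cycle times, when finite, coincide on the irrational mixes of the interval with affine functions having rational coefficients. At a rational mix of the interval, the range of cycle times can only be narrower, but another periodic schedule of the same mix attains the affine values. The proof reduces max-plus matrix products along level schedules to weighted permutations. Although this local description is computable, it is undecidable whether any feasible mix exists, even for a fixed number of events.

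## 1. Introduction

P-time event graphs (P-TEGs) model repetitive processes whose operations have minimum and maximum durations. To describe plants that make several products, Zorzenon, Komenda and Raisch [1] introduced switched max-plus linear-dual inequalities (SLDIs), in which a schedule selects the inequalities in force at each step. They computed the cycle times of an SLDI with $n$ events under a periodic schedule $v^\omega$ in time $O(|v|n^3+n^4)$, and asked how hard it is to decide whether a feasible schedule exists. Later work covers intermittently periodic schedules [2] and the consistency of a single mode [3]. In these results the schedule is given.

In production planning, the given quantity is usually the *mix*, that is, the proportion $\beta$ of one product. The standard way to turn it into a schedule is to spread the products as evenly as possible, which gives the *level* schedule [4, 5]. An arbitrarily small change of $\beta$ changes the period completely, and for irrational $\beta$ there is no period. The analysis of one schedule therefore says little about its neighbors. Irrational mixes can also be special: aperiodic level schedules can outperform all periodic ones for heaps of two pieces [6] and for products of conventional matrices [7].

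In this paper, we show that two-mode SLDIs with rational data behave rigidly (Theorem 8). Near every irrational mix, either all mixes are feasible or no irrational mix is. In the feasible case, the finite extreme cycle times follow affine laws on the irrational mixes, and periodic schedules realize the same laws at rational mixes. These laws can change only on a closed set of rational numbers. The main step is a Floquet-type reduction of products of two rational max-plus matrices of any size (Proposition 2). It also shows that, for such matrices, an aperiodic level schedule never outperforms all periodic schedules (Corollary 6).

The local description is computable, but the existence of a feasible mix is undecidable (Theorem 10). The same reduction applies to the question of [1]. For unrestricted schedules, undecidability is in line with results on max-plus automata [8, 9]. The point here is that it persists on the one-parameter family of level schedules, although the first-order theory of the aperiodic ones is decidable [10].

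Several ingredients have predecessors. Finite monoids are known to behave like groups along Sturmian words [11, 12], and ideas of this kind give the densities of regular languages [13]. Determinization through finitely many normalized vectors is used in [14], and two-way weighted automata are converted into one-way ones in [9]. Lemma 3 is a combinatorial form of the equidistribution theorem for square-tiled surfaces [15, 16], of which we give a direct proof. Encoding Diophantine equations in max-plus automata goes back to Krob [8].

### Notation

We write $\mathbb R_{\max}=\mathbb R\cup\{-\infty\}$, and similarly $\mathbb Q_{\max}$ and $\mathbb Z_{\max}$. The maximum of the empty set is $-\infty$. A *rational affine* function is an affine function with rational coefficients. Two distinct such functions cannot agree at an irrational point.

Let $\Sigma=\{\mathsf a,\mathsf b\}$. The sets of finite and of nonempty finite words are $\Sigma^*$ and $\Sigma^+$. A word $y$ has length $|y|$ and contains $|y|_{\mathsf b}$ letters $\mathsf b$. The *mix* of $y\in\Sigma^+$, and of $y^\omega$, is $|y|_{\mathsf b}/|y|$. A *factor* is a finite block of consecutive letters, and $F(w)$ is the set of factors of $w$. An infinite word is *uniformly recurrent* if each of its factors occurs in all its sufficiently long factors.

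## 2. Preliminaries

### 2.1 Max-plus matrices and automata

Matrices over $\mathbb R_{\max}$ are multiplied by $(A\otimes B)_{ij}=\max_k(A_{ik}+B_{kj})$. We denote by $\|A\|\in\mathbb R_{\max}$ the largest entry of $A$, so that $\|A\otimes B\|\le\|A\|+\|B\|$.

Two $N\times N$ matrices $\mu(\mathsf a),\mu(\mathsf b)$ define a morphism $\mu$ on $\Sigma^*$. Its graph has an arc $i\to j$ with label $z$ and weight $\mu(z)_{ij}$ whenever this entry is finite. Then $\mu(y)_{ij}$ is the largest weight of a path from $i$ to $j$ labeled $y$. If $W$ bounds the absolute values of the arc weights and $y$ is a factor of $y'$, then

$$\|\mu(y')\|\le\|\mu(y)\|+W(|y'|-|y|).\tag{1}$$

The *growth rate* of $\mu$ on an infinite word $w$ is

$$\rho_\mu(w)=\lim_{y\in F(w),\ |y|\to\infty}\frac{\|\mu(y)\|}{|y|}\in\mathbb R_{\max},$$

when this limit exists. By subadditivity and (1), it exists if $w$ is periodic.

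A function $f:\Sigma^*\to\mathbb Z_{\max}$ is *recognizable* if $f(y)$ is the largest weight of an accepting path labeled $y$ in some finite automaton with integer weights. Its *support* is the set where it is finite. For a regular language $L$, the function $\chi(L)$, equal to $0$ on $L$ and to $-\infty$ elsewhere, is recognizable. Recognizable functions are closed under pointwise maximum, pointwise sum, the product $(f\cdot g)(y)=\max_{y=uv}(f(u)+g(v))$, and the associated star $f^*$ when the empty word is not in the support of $f$ [17].

### 2.2 Level words

The *level word* $w(\beta)$ of mix $\beta\in[0,1]$ has $k$th letter $\mathsf b$ if $\lfloor k\beta\rfloor>\lfloor(k-1)\beta\rfloor$, and $\mathsf a$ otherwise. It is also called a mechanical word, or a Sturmian word if $\beta$ is irrational. We abbreviate $F(w(\beta))$ to $F(\beta)$. The following facts are classical [18, Chapter 2].

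**(W1)** The word $w(\beta)$ is uniformly recurrent, and it is periodic if $\beta$ is rational. Every factor $y$ satisfies $\big||y|_{\mathsf b}-\beta|y|\big|<1$. The word is *balanced*: in two factors of equal length, the numbers of $\mathsf b$'s differ by at most one.

**(W2)** All mixes lying strictly between two consecutive fractions with denominators at most $\ell$ have the same factors of length $\ell$.

**(W3)** Call *coding* any composition $h$ of the three morphisms sending $(\mathsf a,\mathsf b)$ to $(\mathsf b,\mathsf a)$, $(\mathsf a,\mathsf{ab})$ and $(\mathsf a,\mathsf{ba})$. The words $u=h(\mathsf a)$ and $v=h(\mathsf b)$ generate the free group on $\Sigma$, and $|u||v|_{\mathsf b}-|v||u|_{\mathsf b}=\pm1$. Moreover, $h(w(\gamma))$ has the same factors as $w(\hat h(\gamma))$, where

$$\hat h(\gamma)=\frac{(1-\gamma)|u|_{\mathsf b}+\gamma|v|_{\mathsf b}}{(1-\gamma)|u|+\gamma|v|}.$$

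The map $\hat h$ is a homeomorphism from $(0,1)$ onto an open interval $J_h$, and it preserves rationality and irrationality.

**(W4)** Let $\alpha=[0;1+d_1,d_2,\dots]$ be irrational, with $d_1\ge0$ and $d_j\ge1$ for $j\ge2$. The words

$$s_{-1}=\mathsf b,\qquad s_0=\mathsf a,\qquad s_j=s_{j-1}^{d_j}s_{j-2}$$

belong to $F(\alpha)$. The morphism $h_j:(\mathsf a,\mathsf b)\mapsto(s_j,s_{j-1})$ is a coding, and $\alpha\in J_{h_j}$.

**Lemma 1.** *Let $\varphi$ be a morphism from $\Sigma^*$ to a finite monoid, and let $\alpha\in(0,1)$ be irrational. There is $m\ge1$ such that, for all large $j$,*

$$\varphi(h_j(u))^m\,\varphi(h_j(y))=\varphi(h_j(y))\qquad\text{for all }u,y\in\Sigma^+.\tag{2}$$

*Proof.* The finite semigroups $S_j=\varphi(h_j(\Sigma^+))$ decrease with $j$, so they equal one semigroup $S$ for all $j\ge j_0\ge1$. Both $s_{j+1}$ and $s_{j+2}$ belong to $s_j\,h_j(\Sigma^+)$. Hence $S=S_{j+2}\subseteq\varphi(s_j)S$, and left multiplication by $\varphi(s_j)$ permutes $S$ for every $j\ge j_0$. These elements generate $S$, so left multiplication by any element of $S$ is a permutation of $S$. Take $m=|S|!$. ∎

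## 3. Max-plus products along level words

### 3.1 Reduction to weighted permutations

A *permutation system* $(Q,c)$ consists of a finite, possibly empty, set $Q$, a permutation $q\mapsto qz$ of $Q$ for each letter $z$, and integer weights $c(q,z)$. The action and the weights extend to words by

$$q(uv)=(qu)v,\qquad c(q,uv)=c(q,u)+c(qu,v).$$

We put $c^*(y)=\max_q c(q,y)$. In such a system, paths neither branch nor merge. The next proposition shows that, near an irrational mix, every integer max-plus morphism behaves in this way.

**Proposition 2.** *Let $\mu:\Sigma^*\to\mathbb Z_{\max}^{N\times N}$ be a morphism and let $\alpha\in(0,1)$ be irrational. There are a coding $h$ with $\alpha\in J_h$, a permutation system $(Q,c)$ and a constant $K$ such that, for all $y\in\Sigma^*$,*

$$c^*(y)\le\|\mu(h(y))\|\le K+\max\sum_t c^*(y_t).\tag{3}$$

*The maximum is over all families of at most $N$ non-overlapping factors $y_t$ that cover all but at most $K$ letters of $y$. Finitely many morphisms can be given the same $h$.*

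*Proof.* *Step 1: finite entries.* Apply Lemma 1 to the Boolean matrices that record which entries of $\mu(y)$ are finite. Let $h'$ be the resulting coding, and put $\mu'=\mu\circ h'$. Delete from the graph of $\mu'$ all arcs between different strongly connected components, and call the resulting morphism $\nu$. Thus $\nu(y)$ is the block-diagonal part of $\mu'(y)$.

For a set $R$ of nodes, let $yR$ be the set of nodes from which a path of $\nu$ labeled $y$ leads into $R$. By (2),

$$u^mR=R\qquad\text{whenever }R=y\{j\}\text{ and }u,y\in\Sigma^+.\tag{4}$$

*Step 2: columns.* Let $W$ bound the absolute values of the arc weights of $\nu$. We claim that the finite entries of any column of $\nu(zy)$, with $z\in\Sigma$ and $y\in\Sigma^*$, differ by at most $2W$.

Suppose that the largest entry of column $j$ is finite and is realized by a path $i\xrightarrow{z}g\xrightarrow{y}j$. Put $R=z\{g\}$, so that $i\in R$. The nodes $i$ and $j$ lie in one component, so some word $t$ labels a path from $j$ to $i$. For $u=zyt$ we obtain

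$$R\subseteq zy\{j\}\subseteq uR.$$

Iterating and using (4) gives $R\subseteq uR\subseteq\dots\subseteq u^mR=R$. Hence $zy\{j\}=z\{g\}$. Every node with a finite entry in column $j$ therefore has an arc labeled $z$ into $g$, from which it can follow the optimal path. This proves the claim.

Take all columns of the matrices $\nu(y)$, $y\in\Sigma^+$, that have a finite entry, and normalize each to have largest entry $0$. Since the weights are integers, the claim shows that these vectors form a finite set $X$. By (4), $\nu(z)\otimes q$ has a finite entry for every $q\in X$. Multiplication followed by normalization thus defines a left action $q\mapsto y\cdot q$ of $\Sigma^*$ on $X$.

*Step 3: permutations.* Apply Lemma 1 to this action and to the irrational preimage of $\alpha$ under $\hat h'$. Let $h''$ be the resulting coding, and put

$$h=h'\circ h'',\qquad Q=\{h''(y)\cdot q: y\in\Sigma^+,\ q\in X\}.$$

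By (2), each $h''(z)$ permutes $Q$. Let $q\mapsto qz$ be the inverse permutation, and define $c(q,z)$ by $\nu(h''(z))\otimes(qz)=c(q,z)\otimes q$. By induction, for all words $y$,

$$\nu(h''(y))\otimes(qy)=c(q,y)\otimes q.\tag{5}$$

All vectors of $Q$ have largest entry $0$, so $c^*(y)\le\|\nu(h''(y))\|\le\|\mu(h(y))\|$.

For the upper bound, let $z,z'$ be letters. Each column of $\nu(h''(zz'))$ with a finite entry is a max-plus scalar multiple of an element of $Q$. By (5), there is a constant $K_1$ such that

$$\|\nu(h''(yzz'))\|\le c^*(y)+K_1\qquad\text{for all }y\in\Sigma^*.\tag{6}$$

A path of $\mu'$ labeled $h''(y)$ changes component fewer than $N$ times. Discard the letters of $y$ during which it does so. At most $N$ stretches remain, and on each the path is a path of $\nu$. Discard the stretches of length one, and apply (6) to the others. At most $3N$ letters are left uncovered, which proves (3).

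For several morphisms, apply Lemma 1 both times to the product of the finite monoids involved. ∎

### 3.2 Analysis of weighted permutations

In this subsection, $(Q,c)$ is a permutation system with a single orbit, and $\bar c_z$ is the average of $c(q,z)$ over $q\in Q$. Vector operations are those of conventional algebra.

**Lemma 3.** *Let $\gamma\in(0,1)$ be irrational. For every $q\in Q$, as $|y|\to\infty$ with $y\in F(\gamma)$,*

$$\frac{c(q,y)}{|y|}\to(1-\gamma)\bar c_{\mathsf a}+\gamma\bar c_{\mathsf b}.$$

*Proof.* By (W1), we may subtract the averages and assume $\bar c_{\mathsf a}=\bar c_{\mathsf b}=0$; integrality is not needed here. Each vector $c(y)=(c(q,y))_{q\in Q}$ then has sum zero.

Let $s_j,d_j$ be associated with $\gamma$ as in (W4). Put $g_j=c(s_j)/|s_j|$, and let $r_j$ be its Euclidean norm. Define the orthogonal map $\Pi_j$ by $(\Pi_jg)(q)=g(qs_j)$. For $j\ge2$ and $d=d_{j+1}$,

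$$g_{j+1}=\frac{|s_j|}{|s_{j+1}|}\sum_{t=0}^{d-1}\Pi_j^tg_j+\frac{|s_{j-1}|}{|s_{j+1}|}\Pi_j^dg_{j-1}.\tag{7}$$

This is a convex combination in which the first $d$ terms have total coefficient at least $1/2$. Hence $M_j=\max(r_j,r_{j-1})$ satisfies

$$M_{j+1}\le\tfrac12(r_j+M_j)\le M_j.$$

It follows that $M_j$ and $r_j$ converge to the same limit.

For a convex combination $g=\sum_t p_t\xi_t$ we have $\sum_tp_t|\xi_t-g|^2=\sum_tp_t|\xi_t|^2-|g|^2$. For (7), the right-hand side tends to zero. So any vector whose total coefficient in (7) exceeds a fixed positive constant is within $o(1)$ of $g_{j+1}$.

Let $D=|Q|!$, so that $\Pi_j^D$ is the identity. The vector $g_j$ has total coefficient at least $1/(2D)$, and therefore $g_{j+1}-g_j\to0$. Next we show that $\Pi_jg_j-g_j\to0$.

- If $d_{j+1}\ge2$, the vector $\Pi_jg_j$ has total coefficient at least $1/(4D)$.
- If $d_{j+1}=d_j=1$, the vector $\Pi_jg_{j-1}$ has coefficient at least $1/3$.
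- If $d_{j+1}=1$ and $d_j\ge2$, the indices $j-1$ and $j+1$ fall under the previous cases, and $\Pi_j=\Pi_{j+1}\Pi_{j-1}^{-1}$.

Thus $g_j$ is invariant up to $o(1)$ under both $\Pi_j$ and $\Pi_{j-1}$. By (W3), the permutations given by $s_j$ and $s_{j-1}$ generate a transitive group. The entries of $g_j$ therefore differ by $o(1)$. They sum to zero, so $M_j\to0$.

Finally, each $y\in F(\gamma)$ is a product of copies of $s_j$ and $s_{j-1}$, apart from at most $2|s_j|$ letters. Hence $\limsup|c(q,y)|/|y|\le M_j$ for every $j$. ∎

When the averages vanish, we also need to know whether the weights stay bounded. The answer is the same for all irrational mixes.

**Lemma 4.** *Suppose that $\bar c_{\mathsf a}=\bar c_{\mathsf b}=0$. If $c$ is bounded above on $Q\times F(\gamma)$ for one irrational $\gamma$, then $c$ is bounded on $Q\times\Sigma^*$.*

*Proof.* Since $\sum_qc(q,y)=0$, there is an integer $K$ with $|c|\le K$ on $Q\times F(\gamma)$. Let each word $y$ act on $Q\times\mathbb Z$ by the permutation

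$$\psi(y):(q,t)\mapsto(qy,\ t+c(q,y)).$$

Restrict the action of each letter to a partial map of the finite set $Q\times\{-K,\dots,K\}$. Composing from left to right gives a morphism $\varphi$ into a finite monoid.

Take $j$ as in Lemma 1. All prefixes of $s_j=h_j(\mathsf a)$ belong to $F(\gamma)$, so the domain of $\varphi(s_j)$ contains $Q\times\{0\}$. By (2), so does the domain of $\varphi(h_j(u))$, for every $u\in\Sigma^+$. Thus $|c(q,h_j(u))|\le K$ for all $q$ and $u$.

Consequently, $\psi(h_j(\Sigma^+))$ is a finite semigroup of permutations, and hence a finite group. It contains $\psi(s_j)$ and $\psi(s_{j-1})$, so by (W3) it contains $\psi(\mathsf a)$ and $\psi(\mathsf b)$. Therefore $\psi(\Sigma^*)$ is finite. ∎

### 3.3 Growth rate as a function of the mix

**Theorem 5.** *Let $\mu:\Sigma^*\to\mathbb Q_{\max}^{N\times N}$ be a morphism and let $\alpha\in(0,1)$ be irrational. There are an open interval $J\ni\alpha$, a function $f$ that is rational affine or identically $-\infty$, and a periodic word $p(\beta)$ of mix $\beta$ for each rational $\beta\in J$, with the following properties.*

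*(a) $\rho_\mu(w(\beta))=f(\beta)$ for irrational $\beta\in J$.*

*(b) $\rho_\mu(w(\beta))\ge f(\beta)=\rho_\mu(p(\beta))$ for rational $\beta\in J$.*

*(c) The map $\beta\mapsto\rho_\mu(w(\beta))$ is continuous at every irrational point of $J$.*

*(d) Either $\|\mu(\cdot)\|$ is unbounded above on $F(\beta)$ for every irrational $\beta\in J$, or it is bounded above on $\bigcup_{\beta\in J}F(\beta)$ and on each set $F(p(\beta))$.*

*Finitely many morphisms can be given the same $J$ and the same words $p(\beta)$.*

*Proof.* Scale the weights to integers, and take $h$ and $(Q,c)$ from Proposition 2. Write $u=h(\mathsf a)$, $v=h(\mathsf b)$, $\beta=\hat h(\gamma)$ and $\alpha=\hat h(\gamma_0)$. For each orbit $O\subseteq Q$, let $m_O(\gamma)$ be the affine expression of Lemma 3, and put

$$f_O(\beta)=\frac{m_O(\gamma)}{(1-\gamma)|u|+\gamma|v|}.$$

Divide $1-\gamma$ and $\gamma$ by this denominator. The resulting numbers $\theta_u,\theta_v$ solve

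$$\theta_u|u|+\theta_v|v|=1,\qquad\theta_u|u|_{\mathsf b}+\theta_v|v|_{\mathsf b}=\beta.$$

This system has determinant $\pm1$, so $f_O$ is a rational affine function of $\beta$. Put $f=\max_Of_O$. Since $\alpha$ is irrational, there is an open interval $J\subseteq J_h$ around $\alpha$ on which every $f_O$ has constant sign and, unless $Q$ is empty, $f$ equals a single $f_O$.

Call an infinite word $w$ *$\gamma$-regular* if, as $|y|\to\infty$ in $F(w)$,

$$|y|_{\mathsf b}/|y|\to\gamma\quad\text{and}\quad c(q,y)/|y|\to m_O(\gamma)\quad\text{for all }O\text{ and }q\in O.$$

For such a word, both bounds in (3), divided by $|y|$, tend to $\max_Om_O(\gamma)$. Every factor of $h(w)$ contains some $h(y)$ and is contained in some $h(y')$, with $y,y'\in F(w)$ and $|y'|\le|y|+2$. Hence (1) gives

$$\rho_\mu(h(w))=f(\beta).\tag{8}$$

(a) For irrational $\gamma$, the word $w(\gamma)$ is $\gamma$-regular by Lemma 3. Apply (8) and (W3).

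(b) Averaging $c(q,y)$ over $q\in O$ gives $c^*(y)\ge|y|\,m_O(|y|_{\mathsf b}/|y|)$. The inequality then follows from the lower bound in (3).

To construct $p(\beta)$, write $\gamma=k/(k+k')$ with positive integers $k,k'$. Let $\Gamma$ be the group generated by the two permutations of $Q$. For several morphisms, use the disjoint union of their sets $Q$. Form a graph on $\Gamma$ with $k'$ arcs $g\to g\mathsf a$ labeled $\mathsf a$ and $k$ arcs $g\to g\mathsf b$ labeled $\mathsf b$, for each $g\in\Gamma$.

This graph is strongly connected and its in-degrees equal its out-degrees. It therefore has an Euler circuit starting at the identity. The label $y$ of this circuit has mix $\gamma$ and acts as the identity. For $q\in O$,

$$c(q,y)=\sum_{g\in\Gamma}\big(k'c(qg,\mathsf a)+k\,c(qg,\mathsf b)\big)=|y|\,m_O(\gamma).\tag{9}$$

So $y^\omega$ is $\gamma$-regular, and (8) applies to $p(\beta)=h(y)^\omega$.

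(c) Let $\beta_0\in J$ be irrational. Lower semicontinuity at $\beta_0$ follows from (a) and (b). For $r>f(\beta_0)$, choose $\ell$ such that $\|\mu(y)\|\le r\ell$ for all $y\in F(\beta_0)$ of length $\ell$. By (W2) and subadditivity, $\rho_\mu(w(\beta))\le r$ for all $\beta$ near $\beta_0$.

(d) If some $f_O$ is positive on $J$, the first alternative holds by (a). It also holds, by Lemma 4 and (3), if $c$ is unbounded on $O\times\Sigma^*$ for some orbit with $f_O\equiv0$.

Otherwise, every orbit has either bounded weights or $f_O<0$ on $J$. By Lemma 3, there is $\ell$ such that $c(q,y)\le0$ for all $q$ in orbits of the second kind and all $y\in F(\gamma_0)$ of length $\ell$. Using (W2), shrink $J$ so that all corresponding sets $F(\gamma)$ have the same words of length $\ell$. Then $c^*$ is bounded above on the union of these sets. By (9), it is also bounded above on the factors of each word $y^\omega$ constructed in (b). The second alternative follows from (3) and (1). ∎

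An affine function on $J$ takes a value at most $f(\alpha)$ at some rational point. This gives the following consequence.

**Corollary 6.** *For every pair of square max-plus matrices with entries in $\mathbb Q_{\max}$ and every irrational mix $\alpha$, some periodic word has growth rate at most that of $w(\alpha)$.*

## 4. Switched max-plus linear-dual inequalities

### 4.1 General description

An SLDI $\mathcal S$ with $n$ events assigns matrices $C_z,I_z,P_z\in\mathbb R_{\max}^{n\times n}$ to each mode $z$. A trajectory $x(0),x(1),\ldots\in\mathbb R^n$ is *consistent* under the schedule $w=w_1w_2\cdots$ if, for all $k\ge0$ and $z=w_{k+1}$,

$$x(k)\ge C_z\otimes x(k),\qquad x(k+1)\ge I_z\otimes x(k),\qquad x(k)\ge P_z\otimes x(k+1).\tag{10}$$

This is the model of [1] with upper bounds moved to the other side. In the notation used there, $C_z=A^0_z\oplus B_z^{0\sharp}$, $I_z=A^1_z$ and $P_z=B_z^{1\sharp}$. We do not require trajectories to be non-decreasing; this condition can be written into $I_z$ when needed. The SLDI has *rational data* if all finite entries are rational.

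A trajectory has *delay bound* $M$ if $|x_i(k)-x_j(k)|\le M$ for all $i,j,k$. The SLDI is *boundedly consistent* under $w$ if some consistent trajectory has a delay bound. A mix $\beta$ is *feasible* if the SLDI is boundedly consistent under $w(\beta)$.

A real number $\lambda$ is a *cycle time* under $w$ if some consistent delay-bounded trajectory satisfies $x_1(k)/k\to\lambda$. By convexity of (10), the cycle times form an interval. We denote its infimum and supremum by $\lambda^-(w)$ and $\lambda^+(w)$.

For $w=v^\omega$, the non-negative cycle times are those of [1] divided by $|v|$. Indeed, unrolling a circuit of the parametric graph of [1, Proposition 7] along a trajectory of rate $\lambda$ shows that its weight is non-positive at the parameter $|v|\lambda$. The converse inclusion is immediate.

### 4.2 Analysis of level schedules

The inequalities (10) propagate both forward and backward in $k$. To apply Section 3, we first describe them by one-way matrix products.

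Represent an inequality $x_i(k')\ge x_j(k)+t$ by an arc of weight $t$ from node $(j,k)$ to node $(i,k')$. The nodes with second coordinate $k$ form *layer* $k$. The arcs coming from (10) for one value of $k$ form a *slice*. A slice depends only on the mode, and its arcs have their ends in two consecutive layers.

A *flow* on a word $y$ assigns multiplicities $0$, $1$ or $2$ to the arcs of its $|y|$ slices, so that inflow equals outflow at every node outside the first and last layers. Its *value* is the net outflow from the first layer. Its *weight* is the sum of the arc weights, counted with multiplicity.

Let $H\ge1$ be at least twice the number of arcs in any slice. For $\kappa\in\{-1,0,1\}$, we define matrices $T_\kappa(z)$ indexed by the vectors of $\{-H,\dots,H\}^n$ with sum $\kappa$. The entry $T_\kappa(z)_{\xi\eta}$ is the largest weight of a flow on the letter $z$ whose net outflows in the first layer are $\xi$ and whose net inflows in the second layer are $\eta$. Matrix multiplication enforces conservation in the inner layers. So, for $y\in\Sigma^+$, the number $\|T_\kappa(y)\|$ is the largest weight of a flow of value $\kappa$ on $y$.

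**Proposition 7.** *Let $w$ be uniformly recurrent.*

*(a) $\mathcal S$ is boundedly consistent under $w$ if and only if $K=\sup_{y\in F(w)}\|T_0(y)\|$ is finite. In that case, the delay bound $3K$ can be achieved.*

*(b) If $K$ is finite and the growth rates of $T_1$ and $T_{-1}$ on $w$ exist, then there is a cycle time, and*

$$\lambda^-(w)=\rho_{T_1}(w),\qquad\lambda^+(w)=-\rho_{T_{-1}}(w).$$

*Proof.* (a) Let $x$ be consistent with delay bound $M$, and let $y=w_{k+1}\cdots w_{k'}$. Adding up the inequalities along a flow gives

$$\|T_\kappa(y)\|\le\kappa\,(x_1(k')-x_1(k))+2nHM.\tag{11}$$

Taking $\kappa=0$ shows that $K$ is finite.

Conversely, suppose that $K$ is finite; note that $K\ge0$. The graph of $w$ has no positive circuit. Otherwise, by recurrence, we could place arbitrarily many copies of an elementary positive circuit in disjoint slices and obtain flows of value $0$ with unbounded weight.

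Let $D(k,k')$ be the supremum of the weights of paths from layer $k$ to layer $k'$, empty paths included. It suffices to consider elementary paths. For $k\le k'$ and $y=w_{k+1}\cdots w_{k'}$, split the arcs of a path into those in slices before, inside and after $y$. The two outer parts are flows of value $0$, so

$$D(k,k')\le\|T_1(y)\|+2K,\qquad D(k',k)\le\|T_{-1}(y)\|+2K.\tag{12}$$

The sum of one elementary path in each direction splits into three flows of value $0$. Hence

$$D(k,k')+D(k',k)\le3K.\tag{13}$$

A path visits every layer between its ends. Therefore

$$D(k,k'')\le D(k,k')+D(k',k'')\quad\text{if }k'\text{ lies between }k\text{ and }k''.\tag{14}$$

Put $M=3K$. We construct real numbers $t(0),t(1),\dots$ such that

$$D(j,j')\le t(j')-t(j)+M\qquad\text{for all }j,j'.\tag{15}$$

The case $j=j'$ follows from (13). Set $t(0)=0$, and suppose that (15) holds for all indices below $k$. A suitable $t(k)$ exists provided that

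$$t(j)+D(j,k)-M\le t(j')-D(k,j')+M\qquad\text{for all }j,j'<k.$$

Split the longer of the passages $j\to k$ and $k\to j'$ at layer $\max(j,j')$. By (14), (13) and the induction hypothesis,

$$D(j,k)+D(k,j')\le D(j,j')+M\le t(j')-t(j)+2M,$$

as required.

Given (15), define $x_i(k)$ as the supremum of $t(j)$ plus the weight of a path from layer $j$ to $(i,k)$, over all $j$ and all such paths. Then $t(k)\le x_i(k)\le t(k)+M$, and $x$ satisfies the inequality of every arc. This proves (a).

(b) Apply (11) to the prefixes of $w$. Every consistent delay-bounded trajectory satisfies

$$\rho_{T_1}(w)\le\liminf\frac{x_1(k)}k\le\limsup\frac{x_1(k)}k\le-\rho_{T_{-1}}(w).$$

If the outer terms are equal, we are done. Otherwise, take $\lambda$ strictly between them. By (12), the sequence $t(k)=\lambda k$ satisfies (15) for some constant $M$. The construction above then gives a trajectory of rate $\lambda$. ∎

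We can now state the main result.

**Theorem 8.** *Let $\mathcal S$ be an SLDI with two modes and rational data. Every irrational $\alpha\in(0,1)$ lies in an open interval $J$ of one of the following two kinds.*

*(I) No irrational mix in $J$ is feasible.*

*(II) All mixes in $J$ are feasible, with a common delay bound.*

*In case (II), there are functions $f^-$ and $f^+$, each rational affine or identically infinite ($-\infty$ and $+\infty$, respectively), with the following properties.*

*(a) At every irrational $\beta\in J$, the maps $\beta\mapsto\lambda^\pm(w(\beta))$ are continuous and equal to $f^\pm(\beta)$.*

*(b) At every rational $\beta\in J$,*

$$f^-(\beta)\le\lambda^-(w(\beta))\le\lambda^+(w(\beta))\le f^+(\beta).$$

*(c) For every rational $\beta\in J$, the SLDI is boundedly consistent under a periodic schedule $p$ of mix $\beta$ with $\lambda^\pm(p)=f^\pm(\beta)$.*

*The interval, its kind and the functions $f^\pm$ can be computed from $\mathcal S$ and finitely many terms of the continued fraction of $\alpha$.*

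*Proof.* Apply Theorem 5 simultaneously to $T_0$, $T_1$ and $T_{-1}$. By Proposition 7(a), the two alternatives of Theorem 5(d) for $T_0$ give (I) and (II). The second also gives bounded consistency under each $p(\beta)$. Let $f^-$ and $-f^+$ be the functions obtained for $T_1$ and $T_{-1}$. Statements (a)–(c) follow from Proposition 7(b) and Theorem 5(a)–(c).

Every choice in the proofs is effective. Identity (2) can be tested for $j=1,2,\dots$ until it holds, and the set $X$ can be generated by closure. Comparing $\alpha$ with a rational number takes finitely many terms of its continued fraction. The weights of an orbit are bounded exactly when every circuit in its finite graph has weight zero. The length $\ell$ in the proof of Theorem 5(d) is found by search, and (W2) then gives the interval. ∎

Overlapping intervals share irrational points, so they have the same kind and the same functions $f^\pm$. The complement of their union in $[0,1]$ is a closed set $Z$ of rational numbers. On each component of $[0,1]\setminus Z$, a single kind and a single pair $f^\pm$ apply. In particular, the breakpoints of these laws cannot accumulate at an irrational mix or form a Cantor set.

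### 4.3 Search for a feasible mix

Theorem 8 decides the feasibility of any irrational mix whose continued fraction can be generated. We now show that one cannot decide whether a feasible mix exists. The run lengths at successive scales of a level word will serve as the unknowns of a Diophantine equation.

Define a substitution of letters by regular languages,

$$\sigma(\mathsf a)=(\mathsf{aa})^+\mathsf b,\qquad\sigma(\mathsf b)=\mathsf a(\mathsf{aa})^*\mathsf b.$$

A word of $\sigma(y)$ determines $y$: each block $\mathsf a^j\mathsf b$ is *decoded* as $\mathsf a$ if $j$ is even and as $\mathsf b$ if $j$ is odd. Put

$$U_i=\sigma^i(\mathsf a),\qquad V_i=\sigma^i(\mathsf b),\qquad L_r=V_0V_1\cdots V_{r-1}U_r.$$

These languages are regular. They satisfy $U_i=(U_{i-1}U_{i-1})^+V_{i-1}$ and $L_r=\mathsf b\,\sigma(L_{r-1})$, with $L_0=\{\mathsf a\}$. By repeated decoding, all these factorizations are unique.

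Each word of $U_r$ thus has a unique derivation tree of height $r$. Call a node *active* if it and all its ancestors are labeled $\mathsf a$. The *degree* of a node is its number of children labeled $\mathsf a$. The word has *type* $e\in\{2,4,6,\dots\}^r$ if all active nodes of height $i$ have degree $e_i$, for $1\le i\le r$. A word need not have a type. The type of a word of $L_r$ is that of its final part in $U_r$.

**Lemma 9.** *In a finite or infinite balanced word, all factors that belong to $L_r$ have a type, and this type is the same for all of them. Every $e\in\{2,4,\dots\}^r$ occurs as such a type in some level word of irrational mix.*

*Proof.* We use induction on $r$, the case $r=0$ being trivial. Cut a balanced word into complete blocks $\mathsf a^j\mathsf b$, starting after its first $\mathsf b$. The factors $\mathsf b\mathsf a^j\mathsf b$ and $\mathsf a^{j+2}$ cannot both occur. Hence $j$ takes at most two values, which are consecutive, and at most one value $e_1$ is even.

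The decoded word is balanced. Otherwise there would be two sequences $y,y'$ of $t$ consecutive blocks with $|y'|\ge|y|+2$. The factor $\mathsf by$ would contain $t+1$ letters $\mathsf b$, while the equally long prefix of $y'$ would contain at most $t-1$.

A factor in $L_r$ consists of a $\mathsf b$ followed by complete blocks, which decode to a factor in $L_{r-1}$. By induction, these decoded factors share a type $(e_2,\dots,e_r)$. The original factors then have type $(e_1,\dots,e_r)$.

For the second statement, take a level word of irrational mix with a factor $y\in L_{r-1}$ of type $(e_2,\dots,e_r)$. By recurrence, $y$ occurs after the first position. The morphism $h:(\mathsf a,\mathsf b)\mapsto(\mathsf a^{e_1}\mathsf b,\mathsf a^{e_1+1}\mathsf b)$ is a coding, and the image of the level word contains $\mathsf b\,h(y)$, which has type $e$. Conclude by (W3). ∎

**Theorem 10.** *There is an $n$ for which no algorithm distinguishes the following two cases, given a two-mode SLDI with $n$ events whose modes are P-TEGs with integer time bounds.*

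*(Y) All mixes in some nonempty open interval are feasible.*

*(N) There is no consistent trajectory under any schedule.*

*In particular, the existence of a feasible mix is undecidable.*

*Proof.* It is undecidable whether an integer polynomial has a zero in positive integers, even when its degree and number of variables are bounded by suitable constants [19]. Make the polynomial multilinear by introducing copies of the variables, and add equations stating that the copies are equal. Replace the $i$th variable by $e_i/2$, clear denominators, and write each equation as two inequalities. We obtain multilinear integer polynomials $R_1,\dots,R_t$ in $r$ variables, with $r$ and $t$ bounded, for which it is undecidable whether

$$R_1(e)\le0,\ \dots,\ R_t(e)\le0\tag{16}$$

has a solution $e\in\{2,4,\dots\}^r$.

*Step 1: evaluating polynomials.* For a multilinear integer polynomial $R$ in $e_1,\dots,e_i$, we define a recognizable function $f^i_R$ with support $U_i$. For $i=0$, put $f^0_R(\mathsf a)=R$. For $i\ge1$, write $R=e_iR'+R''$ with $R',R''$ independent of $e_i$, and put

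$$f^i_R=f^{i-1}_{R'+R''}\cdot f^{i-1}_{R'}\cdot\big(f^{i-1}_{R'}\cdot f^{i-1}_{R'}\big)^*\cdot\chi(V_{i-1}).$$

By induction, $f^i_R$ takes the value $R(e)$ on words of type $e$. A constant polynomial gives a constant function on all of $U_i$. Hence $f^i_{\pm e_i}$ equals plus or minus the degree of the root on every word of $U_i$.

*Step 2: detecting words without a type.* Put $g^\pm_{i,i}=f^i_{\pm e_i}$ and, for $j>i$,

$$g^\pm_{i,j}=\chi(U_j)+\big(\chi(U_{j-1}^*)\cdot g^\pm_{i,j-1}\cdot\chi(U_{j-1}^*V_{j-1})\big).$$

On $U_r$, the function $g_i=g^+_{i,r}+g^-_{i,r}$ is the largest minus the smallest degree of an active node of height $i$. The recognizable function

$$\Phi=\chi(V_0\cdots V_{r-1})\cdot\max\big(f^r_{R_1},\dots,f^r_{R_t},g_1,\dots,g_r\big)$$

has support $L_r$. For $y\in L_r$, we have $\Phi(y)\le0$ if $y$ has a type that solves (16), and $\Phi(y)\ge1$ otherwise.

*Step 3: the SLDI.* Let $L'$ be the regular set of words of $L_r$ that have no proper factor in $L_r$. We define a morphism $\mu$ whose graph is the disjoint union of two parts.

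- Take an automaton for $\Phi+\chi(L')$ in which every state lies on an accepting path. We may assume that it has one initial state without incoming arcs and one final state without outgoing arcs. Merge these into a state $\iota$, and give $\iota$ a loop of weight $0$ for each letter.
- Take a deterministic automaton for the words with no factor in $L_r$. Keep its reachable accepting states, and give every arc weight $1$. The labels of its paths are exactly the words with no factor in $L_r$.

Let the positive integer $W$ bound the absolute values of all weights. The events of the SLDI are the states of $\mu$ and a clock event $0$. Mode $z$ imposes, for all states $i,j$,

$$x_j(k+1)\ge x_i(k)+\mu(z)_{ij}+W,\qquad x_0(k+1)=x_0(k)+W,\qquad x_0(k)\ge x_i(k).$$

Each finite constraint is a place with at most one token and a window with non-negative bounds, so each mode is a P-TEG. The number of events is bounded in terms of $r$ and $t$. Adding unconstrained events makes it a fixed $n$.

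*Step 4: a solution of (16) gives (Y).* By Lemma 9 and (W2), there is an open interval of mixes $\beta$ for which $w(\beta)$ has a factor in $L_r$ whose type solves (16). Fix such a $\beta$. By Lemma 9, $\Phi\le0$ on $F(\beta)$. By uniform recurrence, every sufficiently long word of $F(\beta)$ contains two disjoint factors in $L_r$.

Consider paths labeled by words of $F(\beta)$. Those in the second part have bounded length. So do those in the first part that do not pass through $\iota$ in their interior, because their labels are single letters or factors of words of $L'$. Each passage from $\iota$ to $\iota$ has non-positive weight. All these paths therefore have weight at most some constant $K$.

Let $\delta_j(k)\in[0,K]$ be the largest weight of a path that ends in $j$ and is labeled by a possibly empty suffix of the first $k$ letters of $w(\beta)$. Then

$$x_0(k)=Wk,\qquad x_j(k)=Wk-K+\delta_j(k)$$

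is a consistent delay-bounded trajectory.

*Step 5: the absence of solutions gives (N).* Now $\Phi\ge1$ on $L_r$. Let $w$ be any schedule. If factors in $L_r$ start arbitrarily late in $w$, then $w$ contains infinitely many disjoint factors in $L'$, and the first part has paths of unbounded weight starting from $\iota$. Otherwise, some suffix of $w$ labels an infinite path in the second part.

In both cases, paths of unbounded weight start from one fixed event at one fixed step. A consistent trajectory would thus have $\max_jx_j(k)-Wk$ unbounded above. This contradicts $x_j(k)\le x_0(0)+Wk$. ∎

For two modes and rational data, the existence of a feasible mix is in fact complete for the recursively enumerable sets. By Theorem 8, it suffices to search through rational mixes. If $w(\beta)=v^\omega$, then by Proposition 7 the mix $\beta$ is feasible exactly when the graph of $T_0(v)$ has no positive circuit.

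## 5. Examples

The first example shows that the distinction between rational and irrational mixes in Theorem 8 is necessary.

**Example 11.** Consider two machines, one active and one on standby. Mode $\mathsf a$ occupies the active machine for one time unit, and mode $\mathsf b$ exchanges the roles:

$$\mathsf a:\ x(k+1)\ge\begin{bmatrix}x_1(k)+1\\x_2(k)\end{bmatrix},\qquad\mathsf b:\ x(k+1)\ge\begin{bmatrix}x_2(k)\\x_1(k)\end{bmatrix}.$$

All mixes are feasible. By Lemma 3 and Proposition 7, $\lambda^-(w(\beta))=(1-\beta)/2$ for every irrational $\beta$, so the machines share the work equally. The level schedule $w(2/3)=(\mathsf{abb})^\omega$, however, sends all work to one machine and has $\lambda^-=1/3$. The schedule $(\mathsf{ababbb})^\omega$ has the same mix and attains the affine value $1/6$.

Now replace the inequalities by equalities. Mode $\mathsf a$ increases $x_1-x_2$ by one, and mode $\mathsf b$ changes its sign. If the period of $w(\beta)$ contains an odd number of $\mathsf b$'s, the difference returns to its initial value after two periods. A dense set of rational mixes is therefore feasible.

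On the other hand, let $Q=\{+1,-1\}$, with $q\mathsf a=q$, $q\mathsf b=-q$, $c(q,\mathsf a)=q$ and $c(q,\mathsf b)=0$. Along a schedule, $c$ records the increments of $q\,(x_1-x_2)$. Both averages vanish and $c(1,\mathsf a^k)=k$. By Lemma 4, no irrational mix is feasible.

The next two examples concern the hypotheses of Theorem 8.

**Example 12 (irrational data).** Fix an irrational $\alpha\in(0,1)$. Let $x_1$ increase by exactly $\alpha$ in both modes. Let $x_2$ increase by exactly $0$ in mode $\mathsf a$ and by exactly $1$ in mode $\mathsf b$. Then $\alpha$ is the only feasible mix, so neither (I) nor (II) holds around it.

**Example 13 (three products).** For rationally independent positive proportions $\beta_{\mathsf a}>\beta_{\mathsf b},\beta_{\mathsf c}$ with sum $1$, a standard level schedule lists the products in the order of the times $k/\beta_z$, $k\ge1$. Let mode $\mathsf a$ require

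$$x_1(k+1),\ x_2(k+1)\ge\max(x_1(k),\,x_2(k)+1).$$

Let the other two modes require $x_1(k+1)\ge x_1(k)$ and $x_2(k+1)\ge x_1(k)-1$. After the first step, the earliest trajectory advances $x_1$ by one unit at each occurrence of $\mathsf{aa}$, and at no other time. By Weyl's equidistribution theorem,

$$\lambda^-=\beta_{\mathsf a}\Big(1-\frac{\beta_{\mathsf b}}{\beta_{\mathsf a}}\Big)\Big(1-\frac{\beta_{\mathsf c}}{\beta_{\mathsf a}}\Big),$$

which is not locally affine.

## 6. Final remarks

For two-mode SLDIs with rational data, feasibility and the extreme cycle times of level schedules have a finite description on the irrational mixes near any given irrational mix. The existence of a feasible mix is nevertheless undecidable.

We have not bounded the running time of the local computation. The matrices $T_\kappa$ have size exponential in $n$, and it would be useful to know how far this can be reduced for the single-robot networks of [1]. For three or more products, Example 13 rules out affine laws. It leaves open whether the cycle times are locally rational functions of the proportions for almost all mixes.
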